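\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\lc}{\lambda_c}

\title{Symmetric Tensor Unfolding at Every Even Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At fixed even order $p$ and large dimension $n$, the square unfolding of a Gaussian symmetric tensor has the spectral edge and the recovery threshold of a Wigner matrix. We ask how large the order can be before this fails, and what takes its place. We answer along every sequence with $n+p\to\infty$. Let $N$ be the size of the symmetric unfolding and $D$ the total variance of a row. The recovery threshold is $\lc=\sqrt{\max(D,\log N)}$, and the norm of the noise is asymptotic to $\lc+D/\lc$. The Wigner picture therefore holds exactly up to $\log p\sim 2^{n-1}/(n-1)$. Beyond this point the noise creates its own outliers, the overlap jumps at the threshold from $0$ to $1-D/\log N$, and unfolding attains the statistical threshold with the sharp constant. The proof rests on a dimension-free inequality showing that the dominant eigenvectors of any catalecticant matrix essentially involve few variables. In fixed dimension we also find the limiting spectral distribution, whose moments are given by numbers of Eulerian circuits.
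\end{abstract}

\section{Introduction}

Let $n\ge2$ and $p=2q$, and consider the spiked symmetric tensor
\begin{equation}\label{eq:model}
X=\lambda\,v^{\otimes p}+Z,\qquad Z=\frac1{p!}\sum_{\sigma\in\mathfrak S_p}G^\sigma .
\end{equation}
Here $v\in\mathbb S^{n-1}$ is unknown and $G$ has independent $\mathcal N(0,1)$ entries, so that $Z$ is a standard Gaussian vector of $\Sym^p(\R^n)$.\footnote{The normalization of \citet{MR} and \citet{SMG} is obtained by multiplying $X$, and hence all thresholds, by $\sqrt{p/n}$.} The \emph{symmetric unfolding} $\Phi(X)$ is the tensor $X$ read as a quadratic form on $\Sym^q(\R^n)$. The unfolding algorithm estimates $v^{\otimes q}$ by the leading eigenvector of $\Phi(X)$. Our aim is to determine when it succeeds, with no assumption on the relative sizes of $n$ and $p$.

\subsection{Motivation}

\citet{SMG} showed that, for fixed $p$, the matrix $\Phi(X)$ behaves like a spiked Wigner matrix. Each entry of $\Phi(Z)$ is tied to at most $\binom pq$ others, and these ties are negligible. Their paper ends by asking whether symmetry can ever have a substantial spectral effect, and suggests changing the prior or the noise. We keep both and let the order grow.

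Symmetric unfolding makes this regime natural. The ordinary unfolding has $n^q$ rows, whereas $\Phi(X)$ has $\binom{n+q-1}{q}$, a polynomial in $q$ when $n$ is fixed. The algorithm thus remains practical at high order. Its noise, however, no longer resembles a Wigner matrix. For $n=2$ it is the weighted Hankel matrix
\begin{equation}\label{eq:hankel}
\Phi(Z)_{ij}=\binom qi^{1/2}\binom qj^{1/2}\binom{2q}{i+j}^{-1/2}g_{i+j},\qquad 0\le i,j\le q,
\end{equation}
built from only $2q+1$ independent standard Gaussians. We locate the boundary between these two extremes.

\subsection{State of the Art}

Tensor PCA and the unfolding algorithm go back to \citet{MR}. At fixed order, sharp transitions of the type found by \citet{BBP} were proved by \citet{BHH} and \citet{FD} for asymmetric noise, and by \citet{SMG} for symmetric noise. The bulk spectrum of symmetrized flattenings at fixed order was also studied by \citet{DMN}.

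The intrinsic freeness theory of \citet{BBvH} and \citet{BCSvH} reaches further; see \citet{BKNPW} for recent refinements. In the notation \eqref{eq:parameters} below, Theorem~3.1 of \citet{BCSvH} gives the Wigner edge and the usual transition whenever $D\gg L^3$. This theory shows that a matrix is close to its free model, which here has norm $2\sqrt D$. It does not determine the norm when $D=O(L)$, and we will see that the free prediction becomes false within that range.

For independent entries, outliers are known to appear when the number of entries per row is logarithmic \citep{ADK,TY,ASTY}. Those arguments do not apply to matrices such as \eqref{eq:hankel}. Among matrices with similar dependencies, the bulk of unweighted Hankel and Toeplitz matrices was found by \citet{BDJ}, and the Toeplitz norm by \citet{SV}. The complex version of \eqref{eq:hankel} describes random symmetric states of qubits. \citet{SML} observed numerically that it has a non-classical limiting spectrum with unbounded support.

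On the statistical side, \citet{PWB} found the threshold of Tensor PCA when $n\to\infty$ and then $p\to\infty$. Bounds on the injective norm in fixed dimension and high order appear in \citet{DM}. We know of no sharp analysis of unfolding at high order.

\subsection{Contributions}

Write $n_k=\binom{n+k-1}{k}=\dim\Sym^k(\R^n)$ and set
\begin{equation}\label{eq:parameters}
N=n_q,\qquad L=\log N,\qquad D=\frac{n_p}{n_q},\qquad \lc=\sqrt{\max(D,L)}.
\end{equation}
Our main results, Theorems~\ref{thm:norm} and~\ref{thm:transition}, give the following leading-order asymptotics as $n+p\to\infty$.
\begin{center}
\begin{tabular}{c|ccc}
 & norm of $\Phi(Z)$ & recovery threshold & jump of the overlap\\ \hline
$L\le D$ & $2\sqrt D$ & $\sqrt D$ & none\\
$L> D$ & $\sqrt L+D/\sqrt L$ & $\sqrt L$ & $1-D/L$
\end{tabular}
\end{center}
The boundary lies at $\log p\sim2^{n-1}/(n-1)$. In the second row no estimator has a smaller threshold (Theorem~\ref{thm:stat}). In particular, unfolding is statistically optimal in every fixed dimension as $p\to\infty$. For fixed $n$ we also obtain the limiting spectral distribution (Theorem~\ref{thm:bulk}).

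The main difficulty is the upper bound on the norm when $D\asymp L$. We localize the matrix to small subspaces and prove a sharp tail bound on each. The tail bound comes from a deterministic fact about eigenvectors of unfolded symmetric tensors (Proposition~\ref{prop:few}).

Section~\ref{sec:prelim} fixes notation and quotes the tools we use. Section~\ref{sec:results} states the results and Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{sec:proofs}. Appendix~\ref{sec:recursive} shows that a second unfolding recovers $v$ exactly above $\lc$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Unless stated otherwise, limits are taken along an arbitrary sequence of pairs $(n,q)$ with $n\ge2$, $q\ge1$ and $n+q\to\infty$. Thus $L\to\infty$. Limits of random quantities are in probability. We pass to subsequences freely, since it is enough that every subsequence has a further one along which the claim holds.

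The inner product $\langle\cdot,\cdot\rangle$ is linear in its second argument and $\|\cdot\|$ is its norm. We write $x^\top y$ for the bilinear pairing, $e_1,\dots,e_n$ for the standard basis and $\mathrm dx$ for the uniform probability measure on the unit sphere of $\C^n$. The letter $C$ denotes constants that may change from line to line.

\subsection{Symmetric Tensors and Their Unfolding}

Let $V_k=\Sym^k(\C^n)\subset(\C^n)^{\otimes k}$, with orthogonal projector $\Pi_k$. It has a real orthonormal basis indexed by the multisets of $k$ indices in $\{1,\dots,n\}$, whose elements we call \emph{basis tensors}. The unitary group $U(n)$ acts irreducibly on $V_k$. By Pieri's rule, $V_p$ occurs exactly once in $V_q\otimes V_q$. We write $\Mat_k$ for the reshaping of a tensor into a matrix with $n^k$ rows.

For $u,u'\in V_q$, put $u\cdot u'=\Pi_p(u\otimes u')$. The symmetric unfolding of $T\in\Sym^p(\R^n)$ is the real symmetric $N\times N$ matrix defined by
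\[
u^\top\Phi(T)u'=\langle T,u\otimes u'\rangle=\langle T,u\cdot u'\rangle .
\]
This is the matrix $\Phi_q(T)$ of \citet{SMG}, a normalized catalecticant. It satisfies $\|\Phi(T)\|_\F=\|T\|$. We write $M=\Phi(Z)$ and $w=v^{\otimes q}$, so that $\Phi(X)=\lambda ww^\top+M$.

The covariance of $Z$ is $\Pi_p$, so $\E M^2$ is the partial trace of $\Pi_p$ over one factor of $V_q\otimes V_q$. It commutes with $U(n)$ and has trace $n_p$. Schur's lemma gives
\begin{equation}\label{eq:isotropy}
\E M^2=D\,I .
\end{equation}

\begin{lemma}[Regimes]\label{lem:regimes}
If $D\le L^4$ along the sequence, then $n=O(\log L)$ and $L=O(\log^2q)$; in particular $\log n=o(\log q)$. Whenever $\log n=o(\log q)$, one has $L\sim(n-1)\log q$, $\log L=o(\log q)$ and $D\sim2^{n-1}$.
\end{lemma}
\begin{proof}
We have
\[
D=\prod_{i=1}^{n-1}\frac{2q+i}{q+i}=\prod_{j=q+1}^{2q}\Bigl(1+\frac{n-1}{j}\Bigr),\qquad
\Bigl(\frac q{n-1}\Bigr)^{n-1}\le N\le(q+1)^{n-1},
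\]
which gives the second assertion. If $t=(n-1)/q\ge1$, then $N\le(e(1+t))^q\le(1+t/2)^{5q}\le D^5$. For large $L$ this contradicts $D\le L^4$. Hence $n-1<q$, so $D\ge(3/2)^{n-1}$ and $n=O(\log L)$. Then $L\le C\log L\,\log(q+1)$, which gives $L=O(\log^2q)$.
\end{proof}

\subsection{Tools from Random Matrix Theory}

If $f$ is $b$-Lipschitz, Gaussian concentration gives $\mathbb P(f(Z)>\E f(Z)+bs)\le e^{-s^2/2}$ for $s\ge0$. We also use the Poincar\'e inequality $\operatorname{Var}f(Z)\le\E\|\nabla f(Z)\|^2$. Let $g_\theta(z)=\int(z-t)^{-1}\mathrm{sc}_\theta(\mathrm dt)$, where $\mathrm{sc}_\theta$ is the semicircle law of variance $\theta$ and $\mathrm{sc}_0=\delta_0$.

\begin{lemma}[Intrinsic Freeness, \citealp{BBvH}]\label{lem:free}
Let $\Psi$ be a linear map from $\Sym^p(\R^n)$ to Hermitian $m\times m$ matrices, $m\ge2$, with $\|\Psi(T)\|_\F\le\nu\|T\|$. Let $Y=\Psi(Z)$ and $\sigma^2=\|\E Y^2\|_\op$.
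\begin{enumerate}
\item[(a)] For every deterministic Hermitian $A$, and a universal constant $C$,
\[
\E\|A+Y\|_\op\le\max_\pm\inf_{H\succ0}\lambda_{\max}\bigl(H^{-1}\pm A+\E[YHY]\bigr)+C(\nu\sigma)^{1/2}(\log m)^{3/4}.
\]
\item[(b)] If $\E Y^2=\sigma^2I$ and $\operatorname{Im}z>0$, then
$\|\E(z-Y)^{-1}-g_{\sigma^2}(z)I\|_\op\le\nu^2\sigma^2(\operatorname{Im}z)^{-5}$.
\end{enumerate}
\end{lemma}

The hypothesis says that the covariance matrix of the entries of $Y$ has norm at most $\nu^2$. Part (a) is Corollary~2.2 of that paper combined with its Lemma~2.4, the formula of \citet{Lehner}. Part (b) is its Theorem~2.8, since the free model has Cauchy transform $g_{\sigma^2}I$ when $\E Y^2=\sigma^2I$.

\section{Main Results}\label{sec:results}

\subsection{Eigenvectors of Symmetric Unfoldings}

For a unit tensor $u\in\Sym^q(\R^n)$, define the $n\times n$ matrix $\Gamma(u)=q\,\Mat_1(u)\Mat_1(u)^\top$, of trace $q$. In any orthonormal basis of $\R^n$, the squared coordinates of $u$ form a probability distribution on multi-indices. The entry $\Gamma(u)_{ii}$ is the mean number of occurrences of the index $i$.

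\begin{proposition}[Few Variables]\label{prop:few}
Let $T\in\Sym^p(\R^n)$ and let $u$ be a real unit eigenvector of $\Phi(T)$ with eigenvalue $s\ne0$. Then
\[
\tr\bigl(\Gamma(u)(I+\Gamma(u))^{-1}\bigr)\le\frac q{q+1}\,\frac{\|T\|^2}{s^2}.
\]
In particular, if $|s|\ge\eta\|T\|$, there is a subspace $W\subset\R^n$ with $\dim W\le2/\eta^2$ and $\tr(P_{W^\perp}\Gamma(u))\le2/\eta^2$, where $P_{W^\perp}$ is the orthogonal projector onto $W^\perp$.
\end{proposition}

Equality holds for $T=v^{\otimes p}$. Whatever $n$ and $q$ are, all but boundedly many of the $q$ indices of $u$ typically lie in a space of bounded dimension. This is a robust statement in the spirit of Kronecker's theorem on Hankel matrices of finite rank.

\subsection{Spectral Norm}

\begin{theorem}[Spectral Norm]\label{thm:norm}
As $n+p\to\infty$,
\[
\frac{\lambda_{\max}(M)}{\lc+D/\lc}\longrightarrow1\qquad\text{and}\qquad\frac{\|M\|_\op}{\lc+D/\lc}\longrightarrow1 .
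\]
In particular, $\|M\|_\op/\sqrt D\to2$ if and only if $\limsup L/D\le1$.
\end{theorem}

The formula has a simple interpretation. At high order, the largest value of $\langle Z,x^{\otimes p}\rangle$ on the sphere is about $\sqrt L$. The noise therefore contains a rank-one tensor of strength $\sqrt L$. Once this strength exceeds $\sqrt D$, it produces an outlier at the same place as a planted spike would. The theorem asserts that no other fluctuation of $Z$ does better.

\begin{remark}[The Boundary Is Not Universal]
There are matrices with independent Gaussian entries, $D$ of them per row, that have outliers whenever $D\to\infty$ and $D=O(L)$ \citep[Theorem~1.3]{ASTY}. The absence of outliers all the way to $L=D$ thus depends on the tensor structure.
\end{remark}

\subsection{Phase Transition}

\begin{theorem}[Phase Transition]\label{thm:transition}
Fix $\tau>0$ and let $\lambda=\tau\lc$ in \eqref{eq:model}. Let $\hat\lambda$ be the largest eigenvalue of $\Phi(X)$ and $\hat w$ an associated unit eigenvector. As $n+p\to\infty$,
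\begin{align*}
\frac{\hat\lambda}{\lc+D/\lc}&\to1, & \langle\hat w,v^{\otimes q}\rangle^2&\to0 &&\text{if }\tau<1,\\
\frac{\hat\lambda}{\lambda+D/\lambda}&\to1, & \langle\hat w,v^{\otimes q}\rangle^2-\Bigl(1-\frac D{\lambda^2}\Bigr)&\to0 &&\text{if }\tau>1.
\end{align*}
\end{theorem}

For fixed $p$, one has $\sqrt{p/n}\,\lc\sim\sqrt{q!/(p-1)!}\;n^{(p-2)/4}$, the threshold of \citet{SMG}. If instead $D/L\to\theta<1$, the limiting overlap jumps at $\tau=1$ from $0$ to $1-\theta$. In fixed dimension it jumps from $0$ to $1$, at $\lambda\sim\sqrt{(n-1)\log p}$.

\subsection{Statistical Optimality}

The next result identifies $\sqrt L$ as the statistical threshold. Its value agrees with the iterated limit of \citet{PWB}, and its proof is a truncated second moment argument of the kind used there and by \citet{NWZ}. We need it uniformly in $n$, and it also supplies the lower bound in Theorem~\ref{thm:norm}.

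\begin{theorem}[Statistical Threshold]\label{thm:stat}
Assume $\log n=o(\log p)$. Let $v$ be uniform on $\mathbb S^{n-1}$ and $\lambda=\tau\sqrt L$, with $\tau>0$ fixed.
\begin{enumerate}
\item[(a)] If $\tau<1$, the total variation distance between the laws of $X$ and $Z$ tends to $0$. Moreover, $\E\langle\tilde w(X),v^{\otimes q}\rangle^2\to0$ for every unit-norm estimator $\tilde w$.
\item[(b)] If $\tau>1$, a maximizer $\tilde v$ of $\langle X,x^{\otimes p}\rangle$ over $\mathbb S^{n-1}$ satisfies $\langle\tilde v^{\otimes q},v^{\otimes q}\rangle^2\ge1-1/\tau-o(1)$ with probability tending to one.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:regimes}, the hypothesis holds whenever $D=O(L)$. Under this hypothesis, unfolding loses exactly the factor $\sqrt{\max(1,D/L)}$ against the best estimator. It is optimal if and only if $\log p\ge(1-o(1))\,2^{n-1}/(n-1)$.

\subsection{Spectral Distribution in Fixed Dimension}

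When $n\to\infty$ we have $D\ge(n+1)/2\to\infty$, and the semicircle law follows at any order from \citet{BBvH}. In fixed dimension the bulk changes too. For $\sigma\in\mathfrak S_k$, let $G_\sigma$ be the directed multigraph on $\mathbb Z/k\mathbb Z$ with the $2k$ arcs $\sigma(j)\to j$ and $\sigma(j)\to j+1$. Let $\operatorname{eul}(\sigma)$ be its number of Eulerian circuits starting with a prescribed arc, parallel arcs being distinguished.

\begin{theorem}[Limiting Spectral Distribution]\label{thm:bulk}
Fix $n$ and let $p\to\infty$. The empirical spectral measure of $M/\sqrt D$ converges weakly in probability to the unique symmetric law $\varrho_n$ with
\[
\int t^{2k}\varrho_n(\mathrm dt)=\sum_{\sigma\in\mathfrak S_k}\operatorname{eul}(\sigma)^{-(n-1)},\qquad k\ge1 .
\]
This law has unbounded support.
\end{theorem}

The first even moments are $1$, $2$ and $5+3^{1-n}$. Reciprocals of numbers of Eulerian circuits arise through the same Gaussian integral in the work of \citet{Wegner} on a disordered Landau level.

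\section{Discussion}\label{sec:discussion}

The symmetries of a Gaussian tensor do eventually change the spectrum of its unfolding. They change the edge once $\log N$ exceeds the row variance $D$, and they change the bulk when the dimension stays bounded. For large $n$, the first condition requires an order doubly exponential in $n$, so the Wigner description is very robust. For small $n$ it is met early: $L>D$ first holds at $p=12$, $12$ and $30$ for $n=2$, $3$ and $4$.

The optimality of unfolding says that the spectral relaxation loses nothing in the threshold. It has no bearing on the conjectured statistical--computational gap at fixed order. Indeed, when $\log n=o(\log p)$, searching a fine net of the sphere already takes time polynomial in the size $n_p$ of the input.

Our results concern Gaussian noise, even order and square unfolding, and they are of leading order. We have not treated the critical value $\tau=1$ or the fluctuations of the extreme eigenvalues. Rectangular unfoldings at high order also remain open.

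\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Few Variables (Proposition~\ref{prop:few})}

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be an orthonormal eigenbasis of $\Gamma(u)$, with eigenvalues $\gamma_i$. Let $u_i\in\Sym^{q-1}(\R^n)$ be the contraction of $u$ with $\xi_i$, so that $\langle u_i,u_j\rangle=\delta_{ij}\gamma_i/q$. Put $y_i=\Pi_{q+1}(\xi_i\otimes u)$. This is the average over the $q+1$ possible positions of $\xi_i$, whence
\[
\langle y_i,y_j\rangle=\frac{\delta_{ij}+q\langle u_i,u_j\rangle}{q+1}=\delta_{ij}\,\frac{1+\gamma_i}{q+1}.
\]
Since $T$ is symmetric, contracting it with $y_i$ amounts to contracting it with $u$ and then with $\xi_i$. Thus $\Mat_{q-1}(T)y_i=su_i$. The $y_i$ are orthogonal, so Bessel's inequality gives
\[
\|T\|^2\ge\sum_{i=1}^n\frac{s^2\|u_i\|^2}{\|y_i\|^2}=s^2\,\frac{q+1}q\sum_{i=1}^n\frac{\gamma_i}{1+\gamma_i}.
\]
For the last assertion, take $W=\operatorname{span}\{\xi_i:\gamma_i>1\}$ and use $\min(1,\gamma)\le2\gamma/(1+\gamma)$.
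\end{proof}

\subsection{Statistical Threshold (Theorem~\ref{thm:stat})}

\begin{proof}
(a) Let $\delta=2L/q$, which tends to $0$. For $x$ uniform on $\mathbb S^{n-1}$, the variable $1-\langle x,e_1\rangle^2$ has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$, so it gives mass at most $\delta^{(n-1)/2}$ to $[0,\delta]$. A maximal packing therefore contains $m=\lceil\delta^{-(n-1)/2}\rceil$ points $x_i$ with $\langle x_i,x_j\rangle^2\le1-\delta$ for $i\ne j$. By Lemma~\ref{lem:regimes},
\[
m=N^{1/2+o(1)},\qquad|\langle x_i,x_j\rangle|^q\le1/N\quad(i\ne j).
\]
The uniform prior is the average of the rotations of the uniform prior on $\{x_i\}$. The bounds below depend only on the last display, so it suffices to treat the finite prior.

Let $\mathbb P_0$ be the law of $Z$ and $\mathbb P_i$ the law of $X$ when $v=x_i$. Write $t_i(T)=\langle T,x_i^{\otimes p}\rangle$, so that $\mathrm d\mathbb P_i/\mathrm d\mathbb P_0=e^{\lambda t_i-\lambda^2/2}$. Fix $\eps>0$ with $(1+2\eps)\tau^2<1$ and put
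\[
\Lambda_i=e^{\lambda t_i-\lambda^2/2}\,\mathbf 1\{t_i\le(1+\eps)\lambda\}\le\Lambda_*:=e^{(1/2+\eps)\lambda^2}=o(m).
\]
Then $\E_0\Lambda_i=\mathbb P(\mathcal N(0,1)\le\eps\lambda)\to1$ and $\E_0\Lambda_i^2\le\Lambda_*$. For $i\ne j$, we have $\E_0\Lambda_i\Lambda_j\le\exp(\lambda^2\langle x_i,x_j\rangle^p)\le e^{L/N^2}$. Hence $m^{-1}\sum_i\Lambda_i\to1$ in mean square under $\mathbb P_0$. The true likelihood ratio exceeds this average by a nonnegative variable of mean $o(1)$. This proves the claim on total variation.

The Gram matrix of the $x_i^{\otimes q}$ has norm at most $1+m/N\le2$. Therefore
\[
\frac1m\sum_i\E_i\langle\tilde w,x_i^{\otimes q}\rangle^2\le o(1)+\frac{\Lambda_*}m\,\E_0\sum_i\langle\tilde w,x_i^{\otimes q}\rangle^2\le o(1)+\frac{2\Lambda_*}m\longrightarrow0 .
\]

(b) On the real sphere, $\|x^{\otimes p}-y^{\otimes p}\|^2=2(1-\langle x,y\rangle^p)\le p\|x-y\|^2$. For fixed $\eps\in(0,1)$ and $j\ge0$, the set of tensors $x^{\otimes p}$ thus has an $\eps2^{-j}$-net of size $m_j\le(C2^j\sqrt p/\eps)^{n-1}$. Chaining gives
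\[
\E\max_x\langle Z,x^{\otimes p}\rangle\le\sqrt{2\log m_0}+C\sum_{j\ge0}\eps2^{-j}\sqrt{\log m_j}\le(1+C\eps+o(1))\sqrt L .
\]
By concentration, the maximum is at most $(1+o(1))\sqrt L$ with probability tending to one. The claim follows from $\lambda\langle\tilde v,v\rangle^p+\langle Z,\tilde v^{\otimes p}\rangle\ge\lambda+\langle Z,v^{\otimes p}\rangle$.
\end{proof}

\subsection{Spectral Norm: Upper Bound (Theorem~\ref{thm:norm})}

The function $\|\Phi(\cdot)\|_\op$ is $1$-Lipschitz and $\lc\to\infty$. It is therefore enough to prove
\begin{equation}\label{eq:upper}
\E\|M\|_\op\le(1+o(1))(\lc+D/\lc).
\end{equation}
If $D>L^4$, this follows from \eqref{eq:isotropy} and Lemma~\ref{lem:free}(a), with $A=0$ and $H=D^{-1/2}I$. For the rest of this subsection we assume $D\le L^4$ and set
\[
R=\lceil(\log L)^5\rceil .
\]
By Lemma~\ref{lem:regimes}, $n=O(R^{1/5})$, and eventually $4R\le q$ and $L^2<q$.

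Given a unit vector $x\in\C^n$, choose an orthonormal basis of $\C^n$ whose first vector is $x$. Let $E_x^k(r)\subset V_k$ be the span of the corresponding basis tensors with at most $r$ indices different from $1$. Equivalently, it consists of the symmetric elements of the orthogonal sum
\begin{equation}\label{eq:sectors}
\bigoplus_{S\subset\{1,\dots,k\},\ |S|\le r}(x^\perp)^{\otimes S}\otimes x^{\otimes S^c}.
\end{equation}
Its dimension is $n_r$ when $r\le k$. We abbreviate $E_x=E_x^q(R)$ and $F_x=E_x^p(2R)$, so that $E_x\cdot E_x\subset F_x$. Define
\[
K_x=\{u\cdot u':u,u'\in E_x,\ \|u\|,\|u'\|\le1\},\qquad
f_x(T)=\sup_{y\in K_x}|\langle T,y\rangle|=\sup_{y\in\re K_x}\langle T,y\rangle
\]
for real $T$. Thus $f_x(T)$ is the norm of the bilinear form $\Phi(T)$ restricted to $E_x$.

The first lemma reduces the norm to these local norms. It is a version of the IMS localization method for Schr\"odinger operators \citep{CFKS}, in which Schur's lemma makes the localization error a scalar factor.

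\begin{lemma}[Localization]\label{lem:local}
Uniformly in $T\in\Sym^p(\R^n)$ and $t\ge0$,
\[
\|\Phi(T)\|_\op\le(1+o(1))\Bigl(t+N\int(f_x(T)-t)_+\dd x\Bigr).
\]
\end{lemma}
\begin{proof}
Let $P_x$ be the orthogonal projector of $V_q$ onto $E_x$. By Schur's lemma, $\int P_x\dd x=cI$ with $c=n_R/N\ge1/N$. The self-adjoint operator $\int P_x\otimes P_x\dd x$ also commutes with $U(n)$. Since $V_p$ occurs once in $V_q\otimes V_q$, this operator acts on $V_p$ as a scalar $c'\ge0$. For every unit $u\in V_q$,
\[
c'|\langle T,u\otimes u\rangle|=\Bigl|\int\langle T,P_xu\otimes P_xu\rangle\dd x\Bigr|\le\int f_x(T)\|P_xu\|^2\dd x\le ct+\int(f_x(T)-t)_+\dd x .
\]
It remains to show that $c'/c\ge1-o(1)$.

By invariance, $c'n_p=\sum_U\|(P_{e_1}\otimes P_{e_1})U\|^2$, where $U$ runs over the basis tensors of $V_p$. Suppose $U$ has $j$ indices different from $1$. Its term is the probability that a uniform $j$-subset of the $2q$ positions meets each half in at most $R$ points. The number of points in one half is hypergeometric, with mean $j/2$ and variance at most $j/4$. For $j\le J:=\lfloor2R-R^{3/4}\rfloor$, Chebyshev's inequality bounds the term below by $1-2R^{-1/2}$. There are $n_J$ such tensors and $D\le2^{n-1}$, so
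\[
\frac{c'}c\ge(1-2R^{-1/2})\,\frac{n_J}{D\,n_R}\ge(1-2R^{-1/2})\Bigl(\frac J{2(R+n)}\Bigr)^{n-1}.
\]
The right-hand side tends to $1$ because $n=O(R^{1/5})$.
\end{proof}

The tensor $Z$ is real, so the local variance depends on how close $x$ is to a real direction. We measure this by
\[
\kappa_x=\sup\{\|\re y\|^2:y\in F_x,\ \|y\|=1\}\in[1/2,1].
\]

\begin{lemma}[Nearly Real Directions]\label{lem:real}
Uniformly outside a set of measure $N^{-1/2+o(1)}$, one has $\kappa_x=1/2+o(1)$.
\end{lemma}
\begin{proof}
Let $g$ be a standard complex Gaussian vector in $\C^n$ and let $(a)_k$ denote the rising factorial. Expanding in monomials and using $\sum_j\binom{2j}jt^j=(1-4t)^{-1/2}$, we get
\[
\E|g^\top g|^{2k}=k!^2\sum_{\alpha_1+\dots+\alpha_n=k}\ \prod_i\binom{2\alpha_i}{\alpha_i}=4^kk!\,(\tfrac n2)_k .
\]
Also $\E\|g\|^{4k}=(n)_{2k}=4^k(\frac n2)_k(\frac{n+1}2)_k$. Thus $|x^\top x|^2$ has the moments $k!/(\frac{n+1}2)_k$ of the law $\mathrm{Beta}(1,\frac{n-1}2)$. The set where $|x^\top x|^2>1-L^2/q$ therefore has measure $(L^2/q)^{(n-1)/2}$, which is $N^{-1/2+o(1)}$ by Lemma~\ref{lem:regimes}.

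Take $x$ outside this set and a unit $y\in F_x$. Decompose $y=\sum_Sy_S$ according to \eqref{eq:sectors}. There are at most $(p+1)^{2R}\le N^{4R}$ terms. Any two of them both carry the factor $x$ in at least $p-4R\ge q$ positions. Hence $|y_S^\top y_{S'}|\le|x^\top x|^q\|y_S\|\|y_{S'}\|$, and Cauchy--Schwarz gives $|y^\top y|\le e^{4RL-L^2/2}\to0$. Finally, $\|\re y\|^2=(1+\re y^\top y)/2$.
\end{proof}

Next, a deterministic shift of the noise moves the local norm no further than a single spike of the same local norm would.

\begin{lemma}[Deterministic Shifts]\label{lem:shift}
Fix $\eps\in(0,1)$. Uniformly over $x$ and over real $h$ with $\|h\|\le3\lc$ and $f_x(h)\le(1+\eps)\lc$,
\[
\E f_x(Z+h)\le\lc+D/\lc+(2\eps+o(1))\lc .
\]
\end{lemma}
\begin{proof}
Let the columns of $Q$ be an orthonormal basis of $E_x$, and put
\[
B(T)=Q^\top\Phi(T)Q,\qquad\Psi(T)=\begin{pmatrix}0&B(T)\\B(T)^*&0\end{pmatrix}.
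\]
Then $\|\Psi(T)\|_\op=f_x(T)$ and $\|\Psi(T)\|_\F\le\sqrt2\|T\|$. Let $Y=\Psi(Z)$ and $A=\Psi(h)$. By \eqref{eq:isotropy}, $\E Y^2\preceq DI$. Since $\log(2n_R)=O(\log^2L)$, the error term in Lemma~\ref{lem:free}(a) is $O(D^{1/4}\log^{3/2}L)=o(\lc)$.

For the main term, let $a=(1+2\eps)\lc$ and $H=(aI\mp A)^{-1}\succ0$, so that $H^{-1}\pm A=aI$. Write $H=a^{-1}I+H'$ with $H'=\pm a^{-1}AH$. Since $\|H\|_\op\le1/(\eps\lc)$, we have $\|H'\|_\F\le3\sqrt2/(a\eps)$. For a unit vector $\xi$, the positive semidefinite matrix $\Sigma=\E[Y\xi\xi^*Y]$ has trace at most $D$ and operator norm at most $2$. Hence $\|\Sigma\|_\F\le\sqrt{2D}$, and
\[
\xi^*\E[YHY]\xi=\tr(H\Sigma)\le\frac Da+\|H'\|_\F\|\Sigma\|_\F\le\frac Da+\frac6\eps .
\]
The main term is therefore at most $a+D/a+6/\eps$.
\end{proof}

Applied directly to $f_x$, Gaussian concentration would only lead to the bound $2\sqrt D+\sqrt L$. To reach the sharp value, we show that $f_x$ has few possible gradients. Deriving sharp tails from a covering of the gradients is the principle of nonlinear large deviations \citep{CD,Augeri}. Here the covering comes from Proposition~\ref{prop:few}.

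\begin{lemma}[Covering]\label{lem:cover}
For each $\eps\in(0,1)$ there is a constant $C_\eps$ such that every $K_x$ is covered by $\exp((nR)^{C_\eps})$ balls of radius $\eps$. This number is $N^{o(1)}$.
\end{lemma}
\begin{proof}
The last claim holds because $nR=O(\log^6L)$. By unitary invariance, assume $x=e_1$. The spaces $E_x^k(r)$ are then stable under conjugation. Splitting $u$ and $u'$ into real and imaginary parts, it suffices to cover the products of real $u,u'$ by balls of radius $\eps/4$. From now on all tensors are real, and $\eta=(\eps/8)^2$.

\emph{Step 1: a small dictionary.} We construct a subset $\mathcal A$ of the unit ball of $F_x$, with $\log|\mathcal A|\le(nR)^{C_\eta}$, such that
\begin{equation}\label{eq:dictionary}
h\in F_x,\quad\|h\|\le1,\quad\|\Phi(h)\|_\op\ge\eta\qquad\Longrightarrow\qquad\max_{a\in\mathcal A}|\langle h,a\rangle|\ge\eta/2 .
\end{equation}
Let $r=\min(n,1+\lfloor2/\eta^2\rfloor)$ and $b=\lceil128/\eta^4\rceil$. Let $\mathcal S\subset E_x^q(2R)$ be the span of the basis tensors in that space having at most $b$ indices larger than $r$. Then $\dim\mathcal S\le(2R+1)^rn^b$.

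Given $h$ as in \eqref{eq:dictionary}, let $u$ be a unit eigenvector of $\Phi(h)$ whose eigenvalue has modulus at least $\eta$. It lies in the range of $\Phi(h)$, hence in $E_x^q(2R)$. Enlarge the subspace $W$ of Proposition~\ref{prop:few} so that it contains $e_1$ and has dimension $r$. Choose $O\in O(n)$ fixing $e_1$ and mapping $\operatorname{span}(e_1,\dots,e_r)$ onto $W$. Then $u=O^{\otimes q}u_0$ with $u_0\in E_x^q(2R)$, and the mean number of indices of $u_0$ larger than $r$ is at most $2/\eta^2$. By Markov's inequality, $u_0$ is within $\eta/8$ of its projection onto $\mathcal S$.

If $O,O'\in O(n)$ both fix $e_1$, their tensor powers preserve each summand of \eqref{eq:sectors}. Hence $O^{\otimes q}-(O')^{\otimes q}$ has norm at most $2R\|O-O'\|_\op$ on $E_x^q(2R)$. Let $\mathcal U$ be the set of tensors $(O')^{\otimes q}u_1$, where $O'$ runs over an $\eta/(32R)$-net of the stabilizer of $e_1$ and $u_1$ over an $\eta/16$-net of the unit ball of $\mathcal S$. By the volume bound, the nets can be chosen with
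\[
|\mathcal U|\le(CR/\eta)^{n^2}(C/\eta)^{\dim\mathcal S}.
\]
Some $\tilde u\in\mathcal U$ satisfies $\|u-\tilde u\|\le\eta/4$. As $\|\Phi(h)\|_\op\le1$, it follows that $|\langle h,\tilde u\cdot\tilde u\rangle|\ge\eta/2$. We take for $\mathcal A$ the orthogonal projections onto $F_x$ of the tensors $\tilde u\cdot\tilde u$, $\tilde u\in\mathcal U$.

\emph{Step 2: greedy approximation.} Let $y=u\cdot u'$ with $u,u'$ in the unit ball of $E_x$. Having chosen $a_1,\dots,a_j\in\mathcal A$, let $h_j\in F_x$ be the component of $y$ orthogonal to them, with $h_0=y$. Then
\[
\|h_j\|^2=\langle h_j,y\rangle=u^\top\Phi(h_j)u'\le\|\Phi(h_j)\|_\op .
\]
If $\|h_j\|^2\ge\eta$, then \eqref{eq:dictionary} provides $a_{j+1}$ with $\|h_{j+1}\|^2\le\|h_j\|^2-\eta^2/4$. The process stops after at most $4/\eta^2$ steps. So $y$ is within $\sqrt\eta$ of the unit ball of the span of at most $4/\eta^2$ elements of $\mathcal A$. Taking a $\sqrt\eta$-net of each such ball gives a covering of radius $2\sqrt\eta=\eps/4$, with at most $(C|\mathcal A|/\sqrt\eta)^{4/\eta^2}$ centers.
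\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Fix $\eps\in(0,1)$ and put $t=\lc+D/\lc+9\eps\lc$. For a given $x$, let $s=(1+\eps)\lc/\sqrt{\kappa_x}$, so that $s\le3\lc$. By Lemma~\ref{lem:cover}, $\re K_x$ is a union of $m\le N^{o(1)}$ nonempty cells, the $i$-th of which lies within $\eps$ of a real tensor $y_i$ with $\|y_i\|\le1$. Let $\varphi_i(T)$ be the supremum of $\langle T,y\rangle$ over the $i$-th cell. Then $f_x=\max_i\varphi_i$, and $\varphi_i$ is Lipschitz with constant $b_i=\|y_i\|+\eps\le2$.

Set $h_i=sy_i/\|y_i\|$, or $h_i=0$ if $y_i=0$. Every element of $\re K_x$ has norm at most $\sqrt{\kappa_x}$, so $f_x(h_i)\le(1+\eps)\lc$. Every $y$ in the $i$-th cell satisfies $\langle h_i,y\rangle\ge s(\|y_i\|-\eps)$. By Lemma~\ref{lem:shift}, eventually and uniformly in $x$ and $i$,
\[
\E\varphi_i(Z)+sb_i\le\E\varphi_i(Z+h_i)+2\eps s\le\E f_x(Z+h_i)+6\eps\lc\le t .
\]
Gaussian concentration gives $\mathbb P(\varphi_i(Z)>t+b_ir)\le e^{-(s+r)^2/2}$ for $r\ge0$. We integrate in $r$, sum over $i$ and use $\lc^2\ge L$:
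\[
\E(f_x(Z)-t)_+\le3m\,e^{-s^2/2}\le N^{-(1+\eps)/(2\kappa_x)+o(1)}.
\]
By Lemma~\ref{lem:real},
\[
N\int\E(f_x(Z)-t)_+\dd x\le N^{1+o(1)}\bigl(N^{-1/2}N^{-(1+\eps)/2}+N^{-(1+\eps)}\bigr)\longrightarrow0 .
\]
Lemma~\ref{lem:local} now yields $\E\|M\|_\op\le(1+o(1))t$, and $\eps$ was arbitrary.
\end{proof}

\subsection{Spectral Norm: Lower Bound (Theorem~\ref{thm:norm})}

In this subsection and the next, we pass to a subsequence along which $D/\lc^2\to\theta\in[0,1]$. Then $(\lc+D/\lc)/\lc\to1+\theta$. The following lemma is the usual rank-one computation \citep{BGN}. It needs no information on the norm.

\begin{lemma}[Spectral Measure of the Signal]\label{lem:measure}
Let $\lambda=\tau\lc$ with $\tau\ge0$ fixed. The spectral measure of $\Phi(X)/\lc$ at the vector $w$ converges weakly in probability to a law $\mu_\tau$. This law consists of an absolutely continuous part on $[-2\sqrt\theta,2\sqrt\theta]$ and, if $\tau^2>\theta$, an atom of mass $1-\theta/\tau^2$ at $\tau+\theta/\tau$. In the degenerate case $\theta=0$, it is $\delta_\tau$.
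\end{lemma}
\begin{proof}
For $\operatorname{Im}z>0$, let $g(z)=w^\top(z-M/\lc)^{-1}w$. Apply Lemma~\ref{lem:free}(b) with $\nu=1/\lc$ and $\sigma^2=D/\lc^2$. It gives $\E g(z)\to g_\theta(z)$. As a function of $Z$, $g(z)$ is Lipschitz with constant $\lc^{-1}(\operatorname{Im}z)^{-2}$, so $g(z)\to g_\theta(z)$ in probability. By the Sherman--Morrison formula, the Cauchy transform of the spectral measure is $g/(1-\tau g)$, which converges to $g_\theta/(1-\tau g_\theta)$.

We invert this transform using $z=1/g_\theta+\theta g_\theta$. For $\theta>0$, it gives the density $\sqrt{4\theta-t^2}/(2\pi(\theta+\tau^2-\tau t))$ on $[-2\sqrt\theta,2\sqrt\theta]$. There is a pole exactly when $\tau^2>\theta$, located at $\tau+\theta/\tau$ and with residue $1-\theta/\tau^2$. For $\theta=0$, the transform is $1/(z-\tau)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
If $\theta=1$, Lemma~\ref{lem:measure} with $\tau=0$ gives $\lambda_{\max}(M)/\lc\ge2-o(1)$ in probability.

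If $\theta<1$, then eventually $D<L$ and $\lc=\sqrt L$. By Lemma~\ref{lem:regimes}, Theorem~\ref{thm:stat} applies, and we use the classical device of planting an undetectable signal. Fix $\tau\in(\sqrt\theta,1)$ and take $v$ uniform. By Lemma~\ref{lem:measure}, $\lambda_{\max}(\Phi(X))/\lc\ge\tau+\theta/\tau-o(1)$ in probability. By Theorem~\ref{thm:stat}(a), the same holds for $M=\Phi(Z)$. Letting $\tau\uparrow1$ gives the lower bound $1+\theta$. Together with \eqref{eq:upper}, this proves Theorem~\ref{thm:norm}.
\end{proof}

\subsection{Phase Transition (Theorem~\ref{thm:transition})}

\begin{proof}
Let $\tau>1$, so that $\tau+\theta/\tau>1+\theta$. By interlacing and Theorem~\ref{thm:norm}, the second eigenvalue of $\Phi(X)/\lc$ is at most $1+\theta+o(1)$. A small interval around $\tau+\theta/\tau$ can therefore contain only the largest eigenvalue. By Lemma~\ref{lem:measure}, the spectral mass of any such interval tends to $1-\theta/\tau^2>0$. Hence $\hat\lambda/\lc\to\tau+\theta/\tau$ and $\langle\hat w,w\rangle^2\to1-\theta/\tau^2$.

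Let $\tau<1$. For fixed $Z$, the eigenvalue $\hat\lambda$ is nondecreasing in $\lambda$. Comparing with $\lambda=0$ and with $\lambda=\tau'\lc$, where $\tau'\downarrow1$, gives $\hat\lambda/\lc\to1+\theta$. For every $\eps>0$, Lemma~\ref{lem:measure} then yields
\[
\langle\hat w,w\rangle^2\le\mu_\tau\bigl([1+\theta-\eps,\infty)\bigr)+o(1)
\]
in probability. Now $2\sqrt\theta\le1+\theta$, and $\tau+\theta/\tau<1+\theta$ when $\sqrt\theta<\tau<1$. Thus $\mu_\tau([1+\theta,\infty))=0$, and we conclude by letting $\eps\downarrow0$.
\end{proof}

\subsection{Limiting Spectral Distribution (Theorem~\ref{thm:bulk})}

\begin{proof}
Here $N\sim q^{n-1}/(n-1)!$, and constants may depend on $n$ and on the order of the moment. Odd moments have mean zero. Schur's lemma gives $\E[Z\otimes Z]=n_p\int x^{\otimes p}\otimes\bar x^{\otimes p}\dd x$. By Wick's formula,
\[
\frac{\E\tr M^{2k}}{ND^k}=\sum_{\mathcal P}I_{\mathcal P},\qquad I_{\mathcal P}=N^{k-1}\int\prod_{a\in\mathbb Z/2k\mathbb Z}(y_a^\top y_{a+1})^q\dd x_1\cdots\mathrm dx_k .
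\]
The sum runs over pairings $\mathcal P$ of the $2k$ positions, and $(y_a,y_b)=(x_j,\bar x_j)$ when $\{a,b\}$ is the $j$-th pair.

View the pairs as vertices and the $2k$ factors as edges of a connected graph. A loop contributes the factor $1$. For a fixed unit $y$, the variable $1-|x^*y|^2$ has distribution function $t^{n-1}$. Hence, for all $K\ge0$,
\[
N\int|x^*y|^q\,\mathbf 1\{1-|x^*y|^2\ge K/q\}\dd x\le Ce^{-K/4}.
\]
Every edge that is not a loop lies in a spanning tree. Bound the factors outside such a tree by $1$ in modulus, and integrate from the leaves. This shows that, at a cost $O(e^{-K/4})$, we may restrict $I_{\mathcal P}$ to the region where $1-|y_a^\top y_{a+1}|^2<K/q$ for every $a$. In this region, the complex lines through $y_1,\bar y_2,y_3,\bar y_4,\dots$ are within $O(\sqrt{K/q})$ of each other.

Suppose $\mathcal P$ pairs two positions of the same parity. Then the lines through some $x_j$ and $\bar x_j$ are this close, which confines $x_j$ to a set of measure $o(1)$. Integrating $x_j$ last shows that $I_{\mathcal P}\to0$.

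The remaining pairings correspond to permutations $\sigma\in\mathfrak S_k$, through $y_{2j-1}=x_j$ and $y_{2j}=\bar x_{\sigma(j)}$. The integrand is the product of $(x_i^*x_j)^q$ over the arcs $i\to j$ of $G_\sigma$. This graph is connected, with all in-degrees and out-degrees equal to $2$. The integrand is thus invariant under $U(n)$ and under a change of phase of any $x_j$. Fix $x_1=e_1$ and write $x_j\propto(1,\zeta_j/\sqrt q)$, with $\zeta_j\in\C^{n-1}$ and $\zeta_1=0$. The $\zeta_j$ are bounded in the restricted region. Locally uniformly,
\[
N\dd x_j\to\pi^{1-n}\dd\zeta_j,\qquad(x_i^*x_j)^q\to\exp\bigl(\zeta_i^*\zeta_j-\tfrac12\|\zeta_i\|^2-\tfrac12\|\zeta_j\|^2\bigr).
\]
Let $\Delta$ be the Laplacian of $G_\sigma$ with its first row and column removed. Its Hermitian part is positive definite, since the graph is connected. Letting $q\to\infty$ and then $K\to\infty$,
\[
I_{\mathcal P}\longrightarrow\int\exp\Bigl(-\sum_{i,j\ge2}\Delta_{ij}\zeta_i^*\zeta_j\Bigr)\prod_{j\ge2}\frac{\mathrm d\zeta_j}{\pi^{n-1}}=(\det\Delta)^{-(n-1)} .
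\]
By the matrix-tree theorem, $\det\Delta$ counts the spanning trees oriented towards vertex $1$. As all out-degrees equal $2$, the BEST theorem identifies this number with $\operatorname{eul}(\sigma)$; see \citet[Section~5.6]{Stanley} for both results.

The Poincar\'e inequality gives $\operatorname{Var}(N^{-1}\tr M^k)\le k^2N^{-2}\,\E\tr M^{2k-2}=O(1/N)$, so all moments converge in probability. Finally, $1\le\operatorname{eul}(\sigma)\le2^k$, so the limiting moment of order $2k$ lies between $k!\,2^{-k(n-1)}$ and $k!$. The upper bound gives Carleman's condition, hence uniqueness and weak convergence. The lower bound shows that the support is unbounded.
\end{proof}

\section{Recursive Unfolding}\label{sec:recursive}

Theorem~\ref{thm:transition} concerns $v^{\otimes q}$. To estimate $v$ itself, \citet{MR} unfold the eigenvector a second time. \citet[Appendix~D]{SMG} conjecture that, at fixed order, this gives exact recovery above the threshold. They reduce the claim to an operator norm bound on the unfolded remainder. We prove this supercritical claim, in probability, at every even order.

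\begin{corollary}[Exact Recovery]
In Theorem~\ref{thm:transition}, assume $q\ge2$ and $\tau>1$. Let $\hat v$ be a leading left singular vector of $\Mat_1(\hat w)$. Then $\langle\hat v,v\rangle^2\to1$ as $n+p\to\infty$.
\end{corollary}
\begin{proof}
Let $P=I-vv^\top$. The largest singular value of $\Mat_1(\hat w)$ is at least $|\langle\hat w,w\rangle|$, so
\[
|\langle\hat w,w\rangle|\,\|P\hat v\|\le\|P\Mat_1(\hat w)\|_\op .
\]
The overlap stays bounded away from zero. It thus suffices to show that the right-hand side tends to $0$. If $n$ is bounded, then $D/\lambda^2\to0$ and $\min_\pm\|\hat w\pm w\|\to0$, which is enough because $P\Mat_1(w)=0$.

Assume $n\to\infty$ and $D/\lc^2\to\theta$. Choose a Lipschitz function $\chi\colon\R\to[0,1]$ that vanishes on a neighborhood of $(-\infty,1+\theta]$ and equals $1$ near $\tau+\theta/\tau$. Put $u=\chi(\Phi(X)/\lc)w$. By the proof of Theorem~\ref{thm:transition}, $u=\langle\hat w,w\rangle\hat w$ with probability tending to one. For symmetric matrices, $\|\chi(A)-\chi(B)\|_\F\le\operatorname{Lip}(\chi)\|A-B\|_\F$. Hence $u$ is a $(C/\lc)$-Lipschitz function of $Z$.

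The law of $u$ is invariant under the orthogonal maps fixing $v$, and $\|u\|\le1$. Therefore $\E\|\xi^\top\Mat_1(u)\|^2\le1/(n-1)$ for every unit $\xi\perp v$. Apply Gaussian concentration on a $\frac12$-net of these vectors, of size at most $5^{n-1}$. This gives
\[
\E\|P\Mat_1(u)\|_\op\le\frac2{\sqrt{n-1}}+\frac{C\sqrt n}{\lc}.
\]
Since $D$ increases with $q$ and $q\ge2$, we have $\lc^2\ge D\ge(n+2)(n+3)/12$. The bound therefore tends to $0$.
\end{proof}

\end{document}
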